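# A Short Proof of the Sensing Information Conditions for Unstable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unstable plant can be estimated and controlled only if its sensor supplies information quickly enough. Li et al. recently made this precise for a noiseless linear plant with an arbitrary observation density, assuming an initial state with finite second moment and finite differential entropy. Mean-square boundedness requires a directed information rate of at least the expansion rate $R_{\mathrm{exp}}$. If the posterior covariance has uniformly bounded trace, condition number and log-determinant variance, then a rate above $R_{\mathrm{exp}}+R_{\mathrm{NG}}$ drives the estimation error to zero, where $R_{\mathrm{NG}}$ is the posterior non-Gaussianity rate. The state also converges when these hypotheses hold under certainty-equivalence feedback with a stabilizing gain. This paper gives a short proof of these statements under the same assumptions. One identity for the information about the initial state is evaluated at two Gaussian densities. The first choice gives necessity. The second, followed by one pointwise inequality, gives sufficiency with the mean-square rate $O(t^{-2})$. We also recover the necessity result under independent process noise and the curvature criterion for $R_{\mathrm{NG}}=0$.

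**Index Terms.** Directed information, sensing-limited control, mean-square convergence, variational identity.

## I. Introduction

A controller can act only on what its sensor reveals. Unstable dynamics stretch the remaining uncertainty at every step, so the observations must remove it at least as fast. For digital links, this principle is the data-rate theorem [3], [4]. Its converse extends to noisy channels and networks through directed information [5], [6], [7].

Li et al. [1], extending their conference paper [2], studied the case in which the bottleneck is a fixed, possibly nonlinear and non-Gaussian, observation law. Their main result has two parts. Mean-square boundedness requires $\mathcal I(\mathbf z\to\mathbf y)\ge R_{\mathrm{exp}}$, where $\mathbf z$ is the unstable part of the state. Under a regularity assumption on the posterior covariance, $\mathcal I(\mathbf z\to\mathbf y)>R_{\mathrm{exp}}+R_{\mathrm{NG}}$ implies mean-square convergence.

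Both parts are proved in [1] from a recursion for conditional differential entropies. Necessity then uses the maximum-entropy theorem and a determinant–trace inequality. Sufficiency passes from prediction entropy to posterior entropy, and then to the expected log-determinant of the posterior covariance. A separate lemma finishes the argument through Chebyshev's inequality, convergence in probability and uniform integrability. We know of no other proof of the general sufficiency theorem.

The contributions of this paper are as follows.

- We derive both parts from one identity (Lemma 1), with no recursion and no conditional entropies. For necessity, the only inequality needed is the nonnegativity of relative entropy.
- We replace the limiting argument in the sufficiency proof by a single pointwise inequality, (8). Under the hypotheses of [1], it bounds the mean-square error by $O(t^{-2})$, whereas [1] states convergence without a rate.
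- We give short proofs of two supplements in [1]: necessity under independent process noise, and $R_{\mathrm{NG}}=0$ under curvature conditions on the likelihood and prior. For the latter, a compactness argument replaces the analysis of Jordan blocks.

Several ingredients are known. Tracking information about the initial state is classical in control over channels [5]. The decomposition in Lemma 1 is the identity behind the variational bound of Barber and Agakov [8], and we prove it in place. The expected log-determinant, and its comparison with the trace through the condition number, come from [1], [2]. What we add is the use of one identity for both directions, inequality (8), and the shorter arguments for the supplements. The computable bounds on the information rate in [1] are separate results and are not treated here.

Section II fixes the model and proves the identity. Sections III and IV prove necessity and sufficiency, and Section V concludes.

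*Notations:* Logarithms are natural. Changing to bits only rescales the information quantities and the constant $V$ below. We write $\mathbf y^t=(\mathbf y_0,\dots,\mathbf y_t)$, with $\mathbf y^{-1}$ empty. The symbols $h$, $I$ and $D(\cdot\|\cdot)$ denote differential entropy, mutual information and relative entropy. A matrix is Schur if all its eigenvalues have modulus less than one.

## II. System Model and Preliminaries

### A. Dynamics and Observations

The plant is

$$
\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf B\mathbf u_t,\qquad t\ge0, \tag{1}
$$

where $\mathbf A$ has an eigenvalue of modulus at least one. The initial state has a density, a finite second moment and finite differential entropy. Given the past, $\mathbf y_t$ is drawn from a density $p(\mathbf y_t|\mathbf x_t)$, which may also depend on $t$.

A control policy makes each $\mathbf u_t$ a measurable function of $\mathbf y^t$. This includes the predictive policies of [1], which use only $\mathbf y^{t-1}$. All probabilistic quantities below refer to the loop run under the policy being considered.

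### B. Decomposition and Expansion Rate

Choose an invertible $\mathbf T$ such that $\mathbf T\mathbf x_t=(\mathbf z_t,\mathbf s_t)$ and

$$
\mathbf z_{t+1}=\mathbf A_u\mathbf z_t+\mathbf B_u\mathbf u_t,\qquad
\mathbf s_{t+1}=\mathbf A_s\mathbf s_t+\mathbf B_s\mathbf u_t .
$$

Here $\mathbf A_s$ is Schur, and every eigenvalue of the $d\times d$ matrix $\mathbf A_u$ has modulus at least one. The expansion rate is $R_{\mathrm{exp}}:=\ln|\det\mathbf A_u|$. Solving the dynamics gives

$$
\mathbf z_t=\mathbf A_u^t\mathbf z_0+\mathbf c_t,\qquad \mathbf c_t\text{ a function of }\mathbf y^{t-1}. \tag{2}
$$

Let $f$ be the density of $\mathbf z_0$. Its entropy is finite, because second moments bound $h(\mathbf z_0)$ and $h(\mathbf s_0)$ from above while $h(\mathbf z_0)+h(\mathbf s_0)\ge h(\mathbf T\mathbf x_0)>-\infty$.

By Bayes' rule and (2), $\mathbf z_t$ has a conditional density $p_t$ given $\mathbf y^t$. Its mean $\hat{\mathbf z}_t$ and covariance $\mathbf P_t\succ\mathbf 0$ are almost surely finite.

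### C. Directed Information Rate

As in [1], set

$$
I(\mathbf z^t\to\mathbf y^t):=\sum_{k=0}^t I(\mathbf z_k;\mathbf y_k|\mathbf y^{k-1}),\qquad
\mathcal I(\mathbf z\to\mathbf y):=\liminf_{t\to\infty}\frac{I(\mathbf z^t\to\mathbf y^t)}{t+1}.
$$

**Lemma 1 (Information Identity).** *Let $q$ be a positive probability density on $\mathbb R^d$ that depends measurably on $\mathbf y^t$ and satisfies $\mathbb E|\ln q(\mathbf z_t)|<\infty$. Then, with the value $+\infty$ allowed,*

$$
I(\mathbf z^t\to\mathbf y^t)=h(\mathbf z_0)+tR_{\mathrm{exp}}+\mathbb E[\ln q(\mathbf z_t)]+\mathbb E[D(p_t\|q)]. \tag{3}
$$

*Proof.* By (2), $\mathbf z_k$ and $\mathbf z_0$ determine each other given $\mathbf y^{k-1}$. The chain rule therefore gives $I(\mathbf z^t\to\mathbf y^t)=I(\mathbf z_0;\mathbf y^t)$. Also by (2), the posterior density of $\mathbf z_0$, evaluated at $\mathbf z_0$, is $e^{tR_{\mathrm{exp}}}p_t(\mathbf z_t)$. Hence

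$$
I(\mathbf z_0;\mathbf y^t)
=\mathbb E\Big[\ln\frac{e^{tR_{\mathrm{exp}}}p_t(\mathbf z_t)}{f(\mathbf z_0)}\Big]
=\mathbb E\Big[-\ln f(\mathbf z_0)+tR_{\mathrm{exp}}+\ln q(\mathbf z_t)+\ln\frac{p_t(\mathbf z_t)}{q(\mathbf z_t)}\Big].
$$

The first three terms are integrable, so the expectation splits into (3). ∎

## III. Necessary Conditions

This section applies Lemma 1 to a Gaussian density with unit covariance, and then allows process noise.

### A. Necessity Result

The following statement combines Theorems 1 and 2 of [1].

**Theorem 1 (Necessity for Observability and Stabilizability).** *Suppose that $\limsup_t\mathbb E\|\mathbf x_t-\hat{\mathbf x}_t\|^2<\infty$ for some estimates $\hat{\mathbf x}_t$ that are functions of $\mathbf y^t$, or that $\limsup_t\mathbb E\|\mathbf x_t\|^2<\infty$. Then $\mathcal I(\mathbf z\to\mathbf y)\ge R_{\mathrm{exp}}$.*

*Proof.* The second case is the first with $\hat{\mathbf x}_t=\mathbf 0$. Let $\mathbf m_t$ be the unstable block of $\mathbf T\hat{\mathbf x}_t$, and take $q=\mathcal N(\mathbf m_t,\mathbf I_d)$ in (3). Since $D\ge0$, for all large $t$,

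$$
I(\mathbf z^t\to\mathbf y^t)\ge tR_{\mathrm{exp}}+h(\mathbf z_0)-\tfrac d2\ln2\pi-\tfrac12\mathbb E\|\mathbf z_t-\mathbf m_t\|^2. \tag{4}
$$

The last term stays bounded. Divide by $t+1$ and let $t\to\infty$. ∎

### B. Extension to Process Noise

The next result contains Proposition 1 of [1]. It is not used in Section IV.

**Proposition 1 (Necessity under Process Noise).** *Theorem 1 remains true for $\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf B\mathbf u_t+\mathbf w_t$, provided each $\mathbf w_t$ is independent of $(\mathbf x_t,\mathbf y^t)$.*

*Proof.* Let $p_k^-$ be the density of $\mathbf z_k$ given $\mathbf y^{k-1}$, so that $p_0^-=f$. Both $p_k^-$ and $p_k$ exist by induction, since Bayes updates, invertible affine maps and independent shifts preserve absolute continuity.

Let $\mathbf w_{z,k}$ be the unstable block of $\mathbf T\mathbf w_k$. Given $(\mathbf y^k,\mathbf w_k)$, the vector $\mathbf z_k$ still has density $p_k$, and

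$$
r_k(\boldsymbol\xi):=e^{R_{\mathrm{exp}}}\,p_{k+1}^-(\mathbf A_u\boldsymbol\xi+\mathbf B_u\mathbf u_k+\mathbf w_{z,k})
$$

is another probability density. Since $r_k(\mathbf z_k)=e^{R_{\mathrm{exp}}}p_{k+1}^-(\mathbf z_{k+1})$, regrouping terms gives

$$
\sum_{k=0}^t\ln\frac{p_k(\mathbf z_k)}{p_k^-(\mathbf z_k)}
=-\ln f(\mathbf z_0)+tR_{\mathrm{exp}}+\ln q(\mathbf z_t)+\ln\frac{p_t(\mathbf z_t)}{q(\mathbf z_t)}+\sum_{k=0}^{t-1}\ln\frac{p_k(\mathbf z_k)}{r_k(\mathbf z_k)},
$$

where $q=\mathcal N(\mathbf m_t,\mathbf I_d)$ as before. The mean of each log-ratio is an averaged relative entropy, so it lies in $[0,\infty]$. The left side has mean $I(\mathbf z^t\to\mathbf y^t)$. Taking expectations recovers (4), and the conclusion follows. ∎

## IV. Sufficient Conditions

We return to the noiseless plant (1) and apply Lemma 1 to the Gaussian density with the posterior mean and covariance.

### A. Sufficiency Results

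Let $q_t:=\mathcal N(\hat{\mathbf z}_t,\mathbf P_t)$, and write

$$
D_t:=D(p_t\|q_t),\qquad \ell_t:=\ln\det\mathbf P_t,\qquad \tau_t:=\operatorname{Tr}\mathbf P_t .
$$

The following definition and assumption are those of [1].

**Definition 1 (Posterior Non-Gaussianity Rate).** $R_{\mathrm{NG}}:=\limsup_{t\to\infty}\mathbb E[D_t]/(t+1)$.

**Assumption 1.** *There are finite constants $\kappa,M,V$ such that, for every $t$, $\operatorname{Var}(\ell_t)\le V$ and, almost surely, $\lambda_{\max}(\mathbf P_t)\le\kappa\lambda_{\min}(\mathbf P_t)$ and $\tau_t\le M$.*

We use the estimator $\hat{\mathbf x}_t:=\mathbf T^{-1}(\hat{\mathbf z}_t,\hat{\mathbf s}_t)$, where $\hat{\mathbf s}_0=\mathbf 0$ and $\hat{\mathbf s}_{t+1}=\mathbf A_s\hat{\mathbf s}_t+\mathbf B_s\mathbf u_t$. The next two results are Theorems 3 and 4 of [1], each with a convergence rate added.

**Theorem 2 (Sufficiency for the Estimation Error).** *Suppose that Assumption 1 holds and $\mathcal I(\mathbf z\to\mathbf y)>R_{\mathrm{exp}}+R_{\mathrm{NG}}$. Fix $0<\gamma<\mathcal I(\mathbf z\to\mathbf y)-R_{\mathrm{exp}}-R_{\mathrm{NG}}$. Then, for all large $t$,*

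$$
\mathbb E\|\mathbf z_t-\hat{\mathbf z}_t\|^2\le\frac{MV+d^3\kappa}{2\gamma^2t^2}. \tag{5}
$$

*Moreover, $\mathbb E\|\mathbf x_t-\hat{\mathbf x}_t\|^2=O(t^{-2})$.*

*Proof.* The variable $\ell_t$ is integrable, and $(\mathbf z_t-\hat{\mathbf z}_t)^T\mathbf P_t^{-1}(\mathbf z_t-\hat{\mathbf z}_t)$ is nonnegative with mean $d$. So Lemma 1 applies to $q=q_t$, with $\mathbb E[\ln q_t(\mathbf z_t)]=-\frac12\mathbb E\ell_t-\frac d2\ln2\pi e$. The rate condition forces $R_{\mathrm{NG}}<\infty$. By (3) and the choice of $\gamma$, for all large $t$,

$$
-\tfrac12\mathbb E\ell_t=I(\mathbf z^t\to\mathbf y^t)-\mathbb E D_t-tR_{\mathrm{exp}}-h(\mathbf z_0)+\tfrac d2\ln2\pi e\ \ge\ \gamma t. \tag{6}
$$

Next, $\tau_t\le d\kappa\lambda_{\min}(\mathbf P_t)\le d\kappa e^{\ell_t/d}$. Since $a\,e^{-a/(2d)}\le d$ for $a\ge0$,

$$
-\ell_t\sqrt{\tau_t}\le\sqrt{d^3\kappa}, \tag{7}
$$

the case $\ell_t>0$ being trivial. Multiply (6) by $2\sqrt{\tau_t}$, and use (7) and $\tau_t\le M$:

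$$
2\gamma t\sqrt{\tau_t}\ \le\ (\ell_t-\mathbb E\ell_t)\sqrt{\tau_t}-\ell_t\sqrt{\tau_t}\ \le\ \sqrt M\,|\ell_t-\mathbb E\ell_t|+\sqrt{d^3\kappa}. \tag{8}
$$

Squaring and taking expectations gives $4\gamma^2t^2\,\mathbb E\tau_t\le2MV+2d^3\kappa$. This is (5), because $\mathbb E\tau_t=\mathbb E\|\mathbf z_t-\hat{\mathbf z}_t\|^2$. Finally, $\mathbf s_t-\hat{\mathbf s}_t=\mathbf A_s^t\mathbf s_0$ decays exponentially in mean square. ∎

The predictive estimate $\mathbf A\hat{\mathbf x}_t+\mathbf B\mathbf u_t$ of $\mathbf x_{t+1}$ has error $\mathbf A(\mathbf x_t-\hat{\mathbf x}_t)$, so it converges at the same rate.

**Theorem 3 (Sufficiency for the Closed-Loop State).** *Let $(\mathbf A,\mathbf B)$ be stabilizable, and choose any $\mathbf K$ that makes $\mathbf A_u+\mathbf B_u\mathbf K$ Schur. If the hypotheses of Theorem 2 hold under the policy $\mathbf u_t=\mathbf K\hat{\mathbf z}_t$, then $\mathbb E\|\mathbf x_t\|^2=O(t^{-2})$.*

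*Proof.* The closed loop satisfies

$$
\mathbf T\mathbf x_{t+1}=\mathbf G\,\mathbf T\mathbf x_t-\mathbf T\mathbf B\mathbf K(\mathbf z_t-\hat{\mathbf z}_t),\qquad
\mathbf G:=\begin{bmatrix}\mathbf A_u+\mathbf B_u\mathbf K&\mathbf 0\\ \mathbf B_s\mathbf K&\mathbf A_s\end{bmatrix}.
$$

The matrix $\mathbf G$ is Schur, so $\|\mathbf G^j\|=O(\rho^j)$ for some $\rho\in(0,1)$. By (5) and $\tau_k\le M$, the root-mean-square norm of $\mathbf z_k-\hat{\mathbf z}_k$ is at most a constant times $1/(k+1)$. Minkowski's inequality then gives, for some constant $C$,

$$
\big(\mathbb E\|\mathbf x_t\|^2\big)^{1/2}\le C\rho^t+C\sum_{k=0}^{t-1}\frac{\rho^{t-1-k}}{k+1}\le C\rho^t+\frac{C}{(1-\rho)^2\,t}.
$$

The last step uses $1/(k+1)\le(t-k)/t$. ∎

**Remark 1.** The information rate and the posterior depend on the policy. The proof in [1] uses the hypotheses for the certainty-equivalence loop, and Theorem 3 makes this explicit. Assuming them for some other policy would not suffice, as the following example shows.

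Let $z_{t+1}=2z_t+u_t$, with $z_0$ uniform on $[1,2)$. Let $y_t=g(z_t)+v_t$, with independent $v_t$ uniform on $[0,1)$. Set $g(z)=0$ for $z<1$, and $g(z)=\lfloor2^{j+2}z\rfloor\bmod4$ for $2^j\le z<2^{j+1}$, $j\ge0$.

Under $u_t\equiv0$, each observation reveals the next base-4 digit of $z_0$, so $p_t$ is uniform on an interval of length $2^{-t-2}$. Assumption 1 holds, $R_{\mathrm{NG}}=0$, and $\mathcal I(z\to y)=\ln4>\ln2=R_{\mathrm{exp}}$. Yet no policy achieves $\mathbb Ez_t^2\to0$. Otherwise the four-valued variable $g(z_t)$ would vanish with probability tending to one. Its entropy, which bounds $I(z_t;y_t|y^{t-1})$, would then tend to zero, contradicting Theorem 1.

**Remark 2.** Like their counterparts in [1], Theorems 2 and 3 concern attractivity. Lyapunov stability is obtained there from a separate overshoot hypothesis, which can be added here without change.

### B. Vanishing Non-Gaussianity Rate

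We finish with the curvature criterion of [1, Proposition 4 and Corollary 2], under its original assumptions.

**Assumption 2.** *The conditional density of $\mathbf y_k$ given $(\mathbf z^k,\mathbf y^{k-1})$ is $p(\mathbf y_k|\mathbf z_k)$, and its logarithm is $C^2$ in $\mathbf z_k$. Put $\mathbf F_k:=-\nabla_{\mathbf z_k}^2\ln p(\mathbf y_k|\mathbf z_k)$. There are an integer $L\ge1$ and constants $\alpha>0$ and $C_H\ge0$ such that $\mathbf F_k\succeq-C_H\mathbf I_d$ for $k\le L-2$, and*

$$
\sum_{k=t-L+1}^{t}(\mathbf A_u^{k-t})^T\mathbf F_k\mathbf A_u^{k-t}\succeq\alpha\mathbf I_d\qquad\text{for }t\ge L-1.
$$

*These bounds hold for almost every observation history, along every trajectory (2).*

**Assumption 3.** *The prior $f$ is positive, $\ln f$ is $C^2$, and $\nabla^2\ln f\preceq\beta\mathbf I_d$ for some $\beta>0$.*

**Proposition 2 (Curvature Criterion).** *Under Assumptions 2 and 3, $R_{\mathrm{NG}}=0$. If Assumption 1 also holds, the rate condition in Theorems 2 and 3 reduces to $\mathcal I(\mathbf z\to\mathbf y)>R_{\mathrm{exp}}$.*

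*Proof.* See the Appendix. ∎

## V. Conclusion

Without process noise, the directed information from the unstable modes equals the mutual information between their initial value and the observations. Comparing the posterior with a unit-covariance Gaussian gives the necessary condition. Comparing it with the moment-matched Gaussian turns a surplus in rate into linear decay of the expected log-determinant. Under Assumption 1, a pointwise inequality converts that decay into an $O(t^{-2})$ bound on the mean-square error.

## Appendix: Proof of Proposition 2

As in [1], we show that the posterior is eventually log-concave and then apply the following result [9, Proposition V.6, arXiv numbering]. There is a universal constant $c$ such that every log-concave density on $\mathbb R^d$ has relative entropy at most $\frac d4\ln d+cd$ from the Gaussian with the same mean and covariance. This result is used nowhere else in the paper.

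We work with the initial state. Its posterior density is proportional to $f(\boldsymbol\xi)\prod_{k=0}^tp(\mathbf y_k|\mathbf A_u^k\boldsymbol\xi+\mathbf c_k)$, so the Hessian of its negative logarithm is

$$
\mathbf H_t=-\nabla^2\ln f+\sum_{k=0}^t(\mathbf A_u^k)^T\mathbf F_k\mathbf A_u^k .
$$

By Assumption 2, the $L$ consecutive terms ending at any index $i\ge L-1$ sum to at least $\alpha(\mathbf A_u^i)^T\mathbf A_u^i$.

For $t\ge L-1$, write $t=r+(N-1)L$ with $L-1\le r\le2L-2$ and $N\ge1$. The windows ending at $r,r+L,\dots,t$ leave out only indices $k\le L-2$. With $\boldsymbol\Phi:=\mathbf A_u^L$ and $C_0:=\beta+C_H\sum_{k=0}^{L-2}\|\mathbf A_u^k\|^2$, we obtain

$$
\mathbf H_t\succeq\alpha(\mathbf A_u^r)^T\mathbf W_N\mathbf A_u^r-C_0\mathbf I_d,\qquad
\mathbf W_N:=\sum_{j=0}^{N-1}(\boldsymbol\Phi^j)^T\boldsymbol\Phi^j .
$$

We claim that the nondecreasing sequence $\lambda_{\min}(\mathbf W_N)$ tends to infinity. If it were bounded by $b$, the nested nonempty compact sets $\{\mathbf v:\|\mathbf v\|=1,\ \mathbf v^T\mathbf W_N\mathbf v\le b\}$ would share a point $\mathbf v$, and then $\boldsymbol\Phi^j\mathbf v\to\mathbf 0$. The complex vectors with this property would form a nonzero $\boldsymbol\Phi$-invariant subspace, which must contain an eigenvector. This is impossible, since every eigenvalue of $\boldsymbol\Phi$ has modulus at least one.

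As $\mathbf A_u$ is invertible and $r$ takes finitely many values, $\mathbf H_t\succeq\mathbf 0$ for all $t$ beyond a deterministic time. The posterior of $\mathbf z_0$ is then log-concave, and by (2) so is $p_t$. Hence $D_t\le\frac d4\ln d+cd$ almost surely for all large $t$, and $R_{\mathrm{NG}}=0$. ∎
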